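# Universality and genericity of ill-behaved central paths in convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how badly a central path can behave, and how often it does so. There is one compact convex set in $\mathbb R^{n+2}$, given by a single $C^\infty$ constraint, whose logarithmic central paths for varying linear objectives project onto all continuous curves in the unit ball of $\mathbb R^n$. The constraint can be taken in a Denjoy–Carleman class exactly when that class is not quasianalytic. Self-concordance does not remove the oscillations. On every line-free convex domain, a set of self-concordant barriers that is open and dense in a uniform $C^3$ topology has the following property. For every nonconstant linear objective on every bounded affine section, the central path converges if and only if the solution is unique, and has finite length if and only if a Dini integral converges. For any self-concordant barrier on a convex body of dimension at least two, the directions of the objectives with paths of infinite length form a set of capacity zero. In the plane, the sets that occur are exactly the $G_\delta$ sets of capacity zero.

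**Key words.** Central path – Convex optimization – Self-concordant barrier – Quasianalytic class – Capacity

## 1. Introduction

A barrier method replaces a constrained problem by a one-parameter family of unconstrained ones and follows their minimizers [10]. In the classical settings this central path is a tame curve. It converges in linear programming [16], in semidefinite programming [13], and, under mild assumptions, for convex programs with analytic data [12, 17].

Gilbert, Gonzaga and Karas [11] showed that convexity and smoothness do not explain this tameness. They built $C^\infty$ convex programs in the plane whose paths are an antenna with infinitely many branches and a zig-zag of infinite length. They also conjectured that such a zig-zag can survive the passage to a self-concordant barrier [19]. Later, Bolte and Pauwels [6] found a $C^k$ Legendre function on a square with a nonconvergent path. In linear programming, redundant constraints can force many sharp turns [8], and some exponential lower bounds hold for all self-concordant barriers [1].

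These examples leave three questions. Which curves are central paths? How much regularity excludes the bad ones? What does self-concordance guarantee?

In the format of [11], with a nonempty bounded solution set, the answer to the first question is that convexity imposes only the obvious conditions. Every set-valued map with compact graph and nonempty convex values is the central path of a $C^\infty$ convex program (Theorem 1). With one more variable, a single constraint produces all bounded paths, with their parameterization, as the linear objective varies (Theorem 2). The closest results we know are in parametric optimization. Baes, Diehl and Necoara [3] represent continuous maps as minimizers of convex functions that need not be smooth. Boldrin and Montrucchio [5] realize $C^2$ maps by adding a strongly curved function of the parameter, a device that we also use.

On the Denjoy–Carleman scale, the answer to the second question is quasianalyticity (Theorem 3). The positive half combines the argument of Graña Drummond and Peterzil [12] with the theorem of Rolin, Speissegger and Wilkie [20].

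Most of the paper concerns the third question. We prove that a generic self-concordant barrier makes the central path oscillate as much as the sublevel sets permit, up to a constant factor. This holds in every direction, at every small scale, and for all problems on bounded sections simultaneously (Theorem 4). It remains true among logarithmically homogeneous barriers (Theorem 5). Thus an arbitrarily small perturbation of $-\sum\log x_i$ or $-\log\det X$ destroys convergence for every bounded, strictly feasible problem with a nonconstant objective and more than one solution.

It follows that the length of a generic path is comparable to a Dini integral of the diameters of the sublevel sets, and the same integral bounds the length for every barrier (Theorem 6). This integral is finite exactly where the Newtonian potential of a first area measure is finite. Infinite length is therefore confined to a set of objectives of capacity zero (Theorem 7), in analogy with Beurling's theorem on radial variation [4].

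We do not decide the conjecture of [11] for the particular barrier considered there, which need not be generic. Our description of the exceptional sets of objectives is complete only in the plane.

## 2. Background

We write $|\cdot|$ for the Euclidean norm, $B_r$ for the closed ball of radius $r$ about the origin, and $e^1,\dots,e^n$ for the canonical basis.

*Smooth programs.* We call the program
$$\text{minimize } f(z)\quad\text{subject to } g_i(z)\le0,\quad i=1,\dots,m,\tag{1}$$
*regular* if its data are finite convex functions on the whole space, its feasible set is compact, and some point satisfies all constraints strictly. Its logarithmic central path is the set-valued map
$$\mu>0\ \mapsto\ \operatorname{argmin}\Big\{f-\mu\sum_i\log(-g_i)\Big\}.$$

The format of [11], here with $x\in\mathbb R^n$, is
$$\text{minimize } F(x,y)\quad\text{subject to } y\ge0.\tag{2}$$
Whatever penalty is placed on $y$, the central points lie on the graph of
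$$\chi_F(y)=\operatorname*{argmin}_xF(x,y).$$
Following [11], we call $\chi_F$ the central path of (2).

*Classes of functions.* Let $1=M_0\le M_1\le\cdots$ be a log-convex sequence. The Denjoy–Carleman class $C_M$ consists of the $C^\infty$ functions that satisfy
$$|\partial^\alpha f|\le C\rho^{|\alpha|}\alpha!\,M_{|\alpha|}\quad\text{for all }\alpha$$
on each compact set, with $C$ and $\rho$ depending on the set. It is an algebra.

By the Denjoy–Carleman theorem [15, Section 1.3] there are two cases. If $\sum_kM_k/((k+1)M_{k+1})=\infty$, the class is *quasianalytic*: its members are determined by their Taylor series at one point. Otherwise it contains nonzero functions with compact support. The Gevrey classes, $M_k=(k!)^s$ with $s>0$, are of the second kind.

*Barriers.* Let $Q\subset\mathbb R^n$ be a nonempty open convex set containing no line. A *barrier* on $Q$ will mean a convex $C^3$ function $\Phi$ that tends to infinity at the boundary and satisfies
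$$|D^3\Phi(x)[h,h,h]|\le2\|h\|_x^3,\qquad |D\Phi(x)[h]|\le\sqrt\nu\,\|h\|_x,$$
where $\|h\|_x^2=D^2\Phi(x)[h,h]$. The least such $\nu$ is its parameter. Barriers always exist, $\nu\ge1$, and $\|\cdot\|_x$ is a norm [18, 19].

A *problem* on $Q$ is
$$\text{minimize } c\cdot x\quad\text{subject to } x\in K=V\cap\overline Q,\tag{3}$$
where $V$ is an affine subspace meeting $Q$, the set $K$ is bounded, and $c$ is not constant on $K$. Let $v$ be the optimal value and $R=\max_Kc\cdot x-v$. For $t\ge0$, the central point $x(t)$ minimizes $t\,c\cdot x+\Phi(x)$ on $V\cap Q$. Set
$$\|u\|_t^*=\max\{u\cdot h:\ h\in V-V,\ \|h\|_{x(t)}\le1\}.$$

We use the following standard facts [18, Sections 4.1–4.2].

- **(S1)** If $r=\|y-x\|_x<1$, then $y\in Q$ and $(1-r)\|h\|_x\le\|h\|_y\le\|h\|_x/(1-r)$.
- **(S2)** For $t>0$, $c\cdot x(t)-v\le\nu/t$ and $\|x'(t)\|_{x(t)}=\|c\|_t^*\le\sqrt\nu/t$.
- **(S3)** If $y\in K$ and $t\,c\cdot y\le t\,c\cdot x(t)$, then $\|y-x(t)\|_{x(t)}\le3\nu$. This includes $t=0$.
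- **(S4)** If $\lambda=t\|c\|_t^*<1$, then $\|x(0)-x(t)\|_{x(t)}\le\lambda/(1-\lambda)$.

Finally, define the sublevel sets, their widths and the Dini integral by
$$S_\varepsilon=\{x\in K:c\cdot x\le v+\varepsilon\},\qquad w_u(\varepsilon)=\max_{x,y\in S_\varepsilon}u\cdot(x-y),\qquad D=\int_0^R\operatorname{diam}S_\varepsilon\,\frac{d\varepsilon}{\varepsilon}.$$
Contracting $S_\varepsilon$ toward an optimal point gives
$$w_u(a\varepsilon)\ge a\,w_u(\varepsilon)\qquad(0\le a\le1).\tag{4}$$
In particular, $D\ge\operatorname{diam}K$.

## 3. Convex functions with prescribed minimizers

We do not smooth a function built around the desired path. Instead we cut away the complement of the path by countably many smooth inequalities, each linear in $x$. All the resulting nonconvexity lies in the variable $y$, where it is easy to repair.

**Lemma 1.** *Let $C_M$ be non-quasianalytic. Let $Y\subset\mathbb R^m$ be compact, and let $\Gamma\subset\mathbb R^n\times Y$ be a compact set whose fibers $\Gamma(y)$, $y\in Y$, are nonempty and convex. There is a function $G\ge0$ of class $C_M$ on $\mathbb R^{n+m}$ such that*

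*(i) $G(x,y)+\frac12|y|^2$ is convex;*

*(ii) for $y\in Y$, $G(x,y)=0$ if and only if $x\in\Gamma(y)$.*

*Proof.* By squaring, translating and scaling a compactly supported member of $C_M$, we obtain $b\ge0$ with $\int b=1$ and $\min\operatorname{supp}b=0$. Define $\theta$ by $\theta''=b$ and $\theta=0$ on $(-\infty,0]$. Then $\theta$ is convex, it is positive on $(0,\infty)$, and $0\le\theta'\le1$. Moreover, for some $C$ and some $\rho\ge1$,
$$|\theta^{(k)}|\le C\rho^kk!\,M_k\quad\text{on }\mathbb R,\qquad k\ge1.\tag{5}$$

Let $y_0\in Y$ and $x_0\notin\Gamma(y_0)$. By separation there is $u$ such that the function $s(y)=\max\{u\cdot x:x\in\Gamma(y)\}$ satisfies $u\cdot x_0-s(y_0)=4\varepsilon>0$. This function is bounded and upper semicontinuous. Hence, for $A$ large,
$$s(y_0)+2\varepsilon+A|y-y_0|\ge s(y)+\varepsilon\qquad(y\in Y).$$
Approximate the left side within $\varepsilon$ on $Y$ by a trigonometric polynomial $p$. For $\delta>0$, the function
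$$q(x,y)=\delta\,(u\cdot x-p(y))$$
is nonpositive on $\Gamma$ and positive at $(x_0,y_0)$. Take $\delta$ so small that
$$|q(0)|\le1,\qquad\sup\|\nabla^2q\|\le1,\qquad\sum_{|\alpha|\ge1}\frac{\sup|\partial^\alpha q|}{\alpha!}\le1.\tag{6}$$
The open sets $\{q>0\}$ cover $(\mathbb R^n\times Y)\setminus\Gamma$. Select a countable subcover, given by $q_1,q_2,\dots$, and put
$$G=\sum_{j\ge1}2^{-j}\,\theta\circ q_j .$$

The series converges locally uniformly, since $\theta(q_j(z))\le1+|z|$. By (6), every Taylor coefficient in $h$ of $(q_j(z+h)-q_j(z))^k$ has modulus at most one. Composing Taylor series and using (5) gives, for $|\alpha|\ge1$,
$$\frac{|\partial^\alpha(\theta\circ q_j)|}{\alpha!}\le\sum_{k=1}^{|\alpha|}C\rho^kM_k\le C(2\rho)^{|\alpha|}M_{|\alpha|}.$$
The bound does not depend on $j$, so $G\in C_M$.

Property (ii) holds by the choice of the $q_j$. For (i), write
$$\nabla^2(\theta\circ q_j)=\theta''(q_j)\nabla q_j\nabla q_j^\top+\theta'(q_j)\nabla^2q_j .$$
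The first term is positive semidefinite. The second has norm at most one and vanishes outside the $yy$ block. □

**Theorem 1.** *Let $C_M$ be non-quasianalytic. For a set-valued map $\chi$ from $[0,1]$ to $\mathbb R^n$, the following are equivalent.*

*(i) The set $\chi(0)$ is nonempty and bounded, and $\chi=\chi_F$ on $[0,1]$ for some convex $F:\mathbb R^{n+1}\to\mathbb R$.*

*(ii) The map $\chi$ has compact graph and nonempty convex values.*

*(iii) Statement (i) holds with $F\in C_M$. In addition, problem (2) has solution set $\chi(0)\times\{0\}$ and satisfies strict complementarity.*

*Proof.* Assume (i). Take $x_0\in\chi(0)$ and put $a=\max_{0\le y\le1}F(x_0,y)$. The closed convex set $\{F\le a,\ 0\le y\le1\}$ has a nonempty bounded section at $y=0$. It therefore has no recession direction and is compact. It meets every level $y\in[0,1]$ and contains the graph of $\chi$. Continuity and convexity of $F$ now give (ii).

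Assume (ii). Apply Lemma 1 to the graph of $\chi$ and set $F=y+y^2+G$. This function is convex, and $\chi_F=\chi$ on $[0,1]$. For $y\ge0$ it is nonnegative and vanishes exactly on $\chi(0)\times\{0\}$. There $\nabla G=0$, so the multiplier equals one. This proves (iii), which contains (i). □

The antenna of [11] corresponds to $\chi(y)=[-1,1]$ for $y\in\{0,1,\frac12,\frac14,\dots\}$ and $\chi(y)=\{0\}$ elsewhere. One may equally take a nowhere differentiable curve, or a Peano curve that fills a cube.

## 4. A universal example

We now put all paths into one program and let the objective choose among them.

**Theorem 2.** *Let $C_M$ be non-quasianalytic and $n\ge1$. There is a convex function $g\in C_M$ on $\mathbb R^n\times\mathbb R^2$, with $\{g\le0\}$ compact and $g(0)<0$, that has the following property. For every set-valued map $\chi$ from $(0,\infty)$ to $B_1\subset\mathbb R^n$ with relatively closed graph and nonempty convex values, there is a unit vector $e\in\mathbb R^2$ such that the logarithmic central path of*
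$$\text{minimize }-e\cdot y\quad\text{subject to } g(x,y)\le0$$
*is $\mu\mapsto\chi(\mu)\times\{r(\mu)e\}$, where $r(\mu)=\sqrt{1+\mu^2}-\mu$.*

*Proof.* Let $\mathcal Z$ be the family of compact subsets of $B_1\times[0,1]$ that project onto $[0,1]$. It is compact in the Hausdorff metric. Every compact metric space is a continuous image of the Cantor set. So there are a Cantor set $E$ in the unit circle and a continuous surjection $Z:E\to\mathcal Z$.

Let $Y=\{re:0\le r\le1,\ e\in E\}$, and define
$$\Gamma(0)=B_1,\qquad\Gamma(re)=\operatorname{conv}\{x:(x,r)\in Z(e)\}\quad(0<r\le1).$$
The graph of $\Gamma$ is closed. Over $y=0$ this is clear. Elsewhere it follows from the continuity of $Z$, after writing each point of a fiber as a convex combination of $n+1$ points.

Take $G$ from Lemma 1 and set
$$g(x,y)=|y|^2-1+G(x,y).$$
Then $g$ is convex and $g(0)=-1$. The set $\{g\le0\}$ lies in $\{|y|\le1\}$ and has a bounded section at $y=0$, so it is compact.

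For $e\in E$, at strictly feasible points,
$$-e\cdot y-\mu\log(-g(x,y))\ge-e\cdot y-\mu\log(1-|y|^2),$$
with equality exactly when $G(x,y)=0$. The right side has the unique minimizer $r(\mu)e\in Y$. The set of central points is therefore $\Gamma(r(\mu)e)\times\{r(\mu)e\}$.

The map $r$ is a homeomorphism from $(0,\infty)$ onto $(0,1)$. Given $\chi$, it remains to choose $e$ with
$$Z(e)=\{(x,r(\mu)):\mu>0,\ x\in\chi(\mu)\}\cup(B_1\times\{0,1\}).\qquad\square$$

The assumption on the class cannot be weakened.

**Theorem 3.** *The following are equivalent.*

*(i) The class $C_M$ is quasianalytic.*

*(ii) The logarithmic central path of every regular program with data in $C_M$ is a continuous curve of finite length.*

*(iii) Every single-valued logarithmic central path of such a program converges as $\mu\to0$.*

*Proof.* Clearly (ii) implies (iii). Theorem 2 with $\chi(\mu)=\{\sin(1/\mu)\}$ shows that (iii) implies (i).

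Assume (i). Central points exist by compactness. Suppose that those for some $\mu$ contain a segment. Each convex summand $-\log(-g_i)$ is then affine on it. So $-g_i$ is both concave and the exponential of an affine function, hence constant on the segment. By quasianalyticity every $g_i$ is constant on the whole line, which contradicts compactness. The path is therefore single-valued, and it is continuous because it is bounded and has a closed graph.

By [20], the restrictions of the functions of a quasianalytic class $C_M$ to compact boxes are definable in an o-minimal structure. The path is described by $g_i<0$ and $\nabla f=\mu\sum_i\nabla g_i/g_i$, so it is definable. By the monotonicity theorem for o-minimal structures, $(0,\infty)$ splits into finitely many intervals on which all its coordinates are monotone. They are also bounded, so the length is finite. □

## 5. Perturbing a self-concordant barrier

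This section builds the perturbations needed in Section 6. For a barrier $\Phi$ and a $C^3$ function $\psi$ on $Q$, put
$$\|\psi\|_\Phi=\sup\big\{|D^k\psi(x)[h,\dots,h]|:\ x\in Q,\ \|h\|_x\le1,\ k=1,2,3\big\}.$$
If $\Psi$ is a barrier with $\|\Psi-\Phi\|_\Phi=\eta<1$, its Hessian lies between $1-\eta$ and $1+\eta$ times that of $\Phi$. Its parameter is at most $(\sqrt\nu+\eta)^2/(1-\eta)$. The sets $\{\Psi:\|\Psi-\Phi\|_\Phi<\eta\}$ form a base of a topology on the barriers on $Q$, and this is the topology we use.

We want to prevent every short arc of a central path from lying close to a hyperplane of $V$. Fix $N=n^2+3n$. A *configuration* consists of a linear subspace $L\subset\mathbb R^n$, unit vectors $u,b\in L$, and points $z_0,\dots,z_N\in B_{1/4}$ with $z_i-z_0\in L$. The configurations form a compact set.

Let $P_L$ be the orthogonal projection onto $L$. For $\varphi\in C^1(B_{1/4})$ define
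$$\omega(\varphi)=\min\ \max_{1\le i\le N}\Big\{|u\cdot(z_i-z_0)|+\Big|P_L\big(\nabla\varphi(z_i)-\nabla\varphi(z_0)\big)-\frac{i}{16N}\,b\Big|\Big\},$$
where the minimum is over all configurations. Adding an affine function to $\varphi$ does not change $\omega$, and
$$|\omega(\varphi)-\omega(\tilde\varphi)|\le2\sup_{B_{1/4}}|\nabla\varphi-\nabla\tilde\varphi|.\tag{7}$$

**Lemma 2.** *For every $\eta>0$ there is $\gamma(\eta)>0$ with the following property. If $\nabla\varphi$ is 2-Lipschitz on $B_{1/4}$, there is a $C^\infty$ function $\psi$, supported in the interior of $B_{1/2}$, whose derivatives of orders $0$ to $3$ have norm at most $\eta$, and such that $\omega(\varphi+\psi)\ge\gamma(\eta)$.*

*Proof.* First fix $\varphi$. Let $\mathcal P$ be the space of polynomials of degree at most $2N+1$. We show that $\omega(\varphi+p)>0$ for almost every $p\in\mathcal P$.

If $\omega(\varphi+p)=0$, some configuration satisfies $z_i-z_0\in L\cap u^\perp$ and
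$$P_L\big(\nabla p(z_i)-\nabla p(z_0)\big)=\frac{i}{16N}\,b-P_L\big(\nabla\varphi(z_i)-\nabla\varphi(z_0)\big),\qquad i=1,\dots,N.\tag{8}$$
These equations force the points $z_i$ to be distinct, so $\ell=\dim L\ge2$.

For fixed $\ell$, consider the tuples $(L,u,b,z_0,\dots,z_N)$ with distinct $z_i\in\mathbb R^n$ and $z_i-z_0\in L\cap u^\perp$. They form a manifold of dimension
$$\ell(n-\ell)+2(\ell-1)+n+N(\ell-1)<N\ell.\tag{9}$$
For each tuple, (8) is a linear system of $N\ell$ equations in $p$. It has full rank, because gradients at distinct points can be prescribed independently by means of the polynomials
$$\big(a\cdot(z-z_i)\big)\prod_{k\ne i}|z-z_k|^2,\qquad a\in\mathbb R^n.$$

In a local chart of the manifold, the matrix of the system is smooth. Its right side is Lipschitz on the part where all $z_i\in B_{1/4}$. Locally, therefore, $N\ell$ coefficients of $p$ are Lipschitz functions of the tuple and of the remaining coefficients. By (9), the polynomials with $\omega(\varphi+p)=0$ lie in countably many Lipschitz images of subsets of spaces of dimension less than $\dim\mathcal P$. They form a null set.

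Choose a small $p$ outside this set, and multiply it by a fixed cutoff that equals one near $B_{1/4}$. This gives an admissible $\psi$ with $\omega(\varphi+\psi)>0$.

It remains to make the bound uniform. We may assume $\varphi(0)=0$ and $\nabla\varphi(0)=0$. By the Arzelà–Ascoli theorem, these functions form a compact subset of $C^1(B_{1/4})$. By (7), each $\psi$ just found gives a positive lower bound on a whole neighborhood of its $\varphi$. A finite subcover yields $\gamma(\eta)$. □

Given a barrier $\Phi_0$, write $W(x,r)=\{y:\|y-x\|_x<r\}$ for its ellipsoids.

**Lemma 3.** *There are countably many points $x_j\in Q$ such that the sets $W(x_j,1/16)$ cover $Q$, and each $W(x_j,1/2)$ meets at most $480^n$ of the sets $W(x_i,1/2)$, itself included.*

*Proof.* Take a maximal family of disjoint sets $W(x_j,1/40)$. For any $x\in Q$, the set $W(x,1/40)$ meets one of them. Two applications of (S1) give
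$$\|x-x_j\|_{x_j}\le\tfrac1{40}\big(1+(40/39)^2\big)<\tfrac1{16}.$$
If $W(x_i,1/2)$ meets $W(x_j,1/2)$, the norms at $x_i$ and $x_j$ agree within a factor of $4$. Then $W(x_i,1/40)$ lies in $W(x_j,3)$ and contains a ball of radius $1/160$ for the norm at $x_j$. Comparing volumes gives the bound. □

The indices can thus be split greedily into $480^n$ classes, within each of which the sets $W(x_j,1/2)$ are disjoint. Choose affine charts $T_j(z)=x_j+A_jz$ with $\|A_jz\|_{x_j}=|z|$. By (S1),
$$\tfrac34|h|\le\|A_jh\|_{T_j(z)}\le\tfrac43|h|\qquad(z\in B_{1/4}).$$
Together with (7), this gives
$$\|\Psi-\Phi_0\|_{\Phi_0}\le\tfrac1{10}\ \Longrightarrow\ \tfrac12I\preceq\nabla^2(\Psi\circ T_j)\preceq2I\ \text{ on }B_{1/4},\tag{10}$$
$$|\omega(\Psi\circ T_j)-\omega(\tilde\Psi\circ T_j)|\le3\|\Psi-\tilde\Psi\|_{\Phi_0}.\tag{11}$$

We treat the classes one after another, with perturbations too small to undo the earlier ones. This way of globalizing a transversality estimate follows Donaldson [9].

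**Lemma 4.** *Every nonempty open set $\mathcal U$ of barriers contains a nonempty open set $\mathcal U'$ with the following property. For some barrier $\Phi_0$, with charts $T_j$ as above, and some $\gamma_0>0$, every $\Psi\in\mathcal U'$ satisfies*
$$\|\Psi-\Phi_0\|_{\Phi_0}\le\tfrac1{10}\qquad\text{and}\qquad\omega(\Psi\circ T_j)\ge\gamma_0\ \text{ for all }j.\tag{12}$$

*Proof.* Take $\Phi\in\mathcal U$. Since $\|\Phi\|_\Phi<\infty$, the barrier $\Phi_0=a\Phi$ is in $\mathcal U$ for some $a>1$. Its third derivative is bounded by $2a^{-1/2}$ in its own local norm. Choose $0<\eta_0\le1/20$ with
$$2a^{-1/2}+\eta_0\le2(1-\eta_0)^{3/2}.$$
Then $\Phi_0+\psi$ is a barrier whenever $\psi$ is bounded and $\|\psi\|_{\Phi_0}\le\eta_0$. After decreasing $\eta_0$, all these barriers lie in $\mathcal U$.

Set $\eta_1=\eta_0/16$ and $\eta_{k+1}=\min\{\eta_k/2,\ \gamma(\eta_k)/100\}$. Suppose $\Phi_{k-1}$ has been built. For each $j$ in class $k$, apply Lemma 2 to $\Phi_{k-1}\circ T_j$ with $\eta=\eta_k$, obtaining $\psi_j$. Put
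$$\Phi_k=\Phi_{k-1}+\sum_{j\text{ in class }k}\psi_j\circ T_j^{-1}.$$
The sum is locally finite and its terms have disjoint supports, so it is smooth and bounded. By (S1), $\|\Phi_k-\Phi_{k-1}\|_{\Phi_0}\le8\eta_k$. Hence $\|\Phi_k-\Phi_0\|_{\Phi_0}\le\eta_0$ at every stage, and (10) justifies each use of Lemma 2.

Let $\hat\Phi\in\mathcal U$ be the barrier obtained after the last class. For $j$ in class $k$, (11) gives
$$\omega(\hat\Phi\circ T_j)\ge\gamma(\eta_k)-48\eta_{k+1}\ge\gamma(\eta_k)/2.$$
There are finitely many classes, so $\gamma_0=\min_k\gamma(\eta_k)/4$ is positive. By (11) again, a small neighborhood of $\hat\Phi$ serves as $\mathcal U'$. □

## 6. Central paths of generic barriers

We first compare the local ellipsoid with the sublevel sets.

**Lemma 5.** *For every barrier, every problem (3) and every $u\in\mathbb R^n$,*
$$2\|u\|_t^*\le w_u(2\nu/t)\qquad(t>0).\tag{13}$$
*If $t\ge3\nu/R$, then also*
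$$c\cdot x(t)-v\ge\|c\|_t^*>\frac1{4t},\qquad w_u(1/t)\le24\nu\|u\|_t^*.\tag{14}$$

*Proof.* The ellipsoid $\{y\in V:\|y-x(t)\|_{x(t)}\le1\}$ lies in $K$. This gives $c\cdot x(t)-v\ge\|c\|_t^*$. By (S2) the ellipsoid then lies in $S_{2\nu/t}$, which proves (13).

Suppose $t\|c\|_t^*\le1/4$. By (S4), $\|x(0)-x(t)\|_{x(t)}\le1/3$. By (S3) at $x(0)$ and (S1), $K$ has diameter at most $9\nu$ in the norm at $x(t)$. So $R\le9\nu/(4t)$, which is impossible when $t\ge3\nu/R$.

For such $t$, (S3) therefore applies to every point of $S_{1/(4t)}$. This gives $w_u(1/(4t))\le6\nu\|u\|_t^*$, and (4) completes the proof. □

Call a barrier *oscillating* if there is $\kappa>0$ such that, for every problem (3), every $u\in\mathbb R^n$ and every $t\ge3\nu/R$,
$$\max_{t\le s\le2t}|u\cdot(x(s)-x(t))|\ge\kappa\,w_u(1/t).\tag{15}$$
Up to the constant, no larger oscillation is possible: by (S2) and (4), the left side never exceeds $\nu\,w_u(1/t)$.

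**Theorem 4.** *The oscillating barriers contain an open dense subset of the barriers on $Q$.*

*Proof.* By Lemma 4 it suffices to show that a barrier $\Psi$ satisfying (12) is oscillating. Below, $x(t)$, $\nu$ and $\|\cdot\|_t^*$ refer to $\Psi$.

Fix a problem and $t\ge3\nu/R$. Choose $j$ such that $z(s)=T_j^{-1}(x(s))$ satisfies $|z(t)|<1/16$. Put
$$\varphi=\Psi\circ T_j,\qquad L=A_j^{-1}(V-V),\qquad\tilde c=P_LA_j^\top c,\qquad\tilde u=P_LA_j^\top u.$$
The optimality condition is $P_L\nabla\varphi(z(s))=-s\tilde c$. By (10) and (14),
$$|\tilde c|\ge\frac{\|c\|_t^*}{\sqrt2}>\frac1{6t},\qquad|\tilde u|\ge\frac{\|u\|_t^*}{\sqrt2}\ge\frac{w_u(1/t)}{34\nu}.\tag{16}$$
If $\tilde u=0$ there is nothing to prove, so assume $\tilde u\ne0$.

As long as $z(s)$ stays in $B_{1/4}$, the strong convexity in (10) gives $|z(s)-z(t)|\le2(s-t)|\tilde c|$. By continuity, $z(s)\in B_{3/16}$ for $t\le s\le t+1/(16|\tilde c|)$. By (16), this interval lies in $[t,2t]$.

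Let $s_i=t+i/(16N|\tilde c|)$ for $i=0,\dots,N$. The subspace $L$, the vectors $\tilde u/|\tilde u|$ and $b=-\tilde c/|\tilde c|$, and the points $z(s_i)$ form a configuration. By the optimality condition, the second term in the definition of $\omega$ vanishes for every $i$. Hence, for some $i$,
$$|u\cdot(x(s_i)-x(t))|=|\tilde u\cdot(z(s_i)-z(t))|\ge\gamma_0|\tilde u|.$$
With (16), this proves (15) for $\kappa=\gamma_0/(34\nu)$. □

Conic programming uses *logarithmically homogeneous* barriers, those with $\Phi(\lambda x)=\Phi(x)-\nu\log\lambda$. This extra structure does not help.

**Theorem 5.** *If $Q$ is a cone, the oscillating barriers contain a relatively open dense subset of the logarithmically homogeneous barriers on $Q$.*

*Proof.* We may assume $n\ge2$. We repeat the proof of Theorem 4 with three changes. Now $\Phi_0$ is logarithmically homogeneous, with parameter $\nu_0$. Its norms satisfy $\|x\|_x=\sqrt{\nu_0}$ and $\|\lambda h\|_{\lambda x}=\|h\|_x$.

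*The covering.* In Lemma 3, replace $W(x,r)$ by the cone $\bigcup_{\lambda>0}W(\lambda x,r)$. The volume count is unchanged once each neighbor $x_i$ is rescaled so that the two ellipsoids meet. Every point of $Q$ lies in some $W(\lambda x_j,1/16)$, and there we use the chart $\lambda T_j$. For logarithmically homogeneous $\Psi$, the functions $\Psi\circ(\lambda T_j)$ and $\Psi\circ T_j$ differ by a constant.

*The configurations.* Choose $A_j$ so that the apex of $Q$ has coordinates $o=-\sqrt{\nu_0}\,e^n$. In the definition of $\omega$, keep only the compact set of configurations with $\operatorname{dist}(o,z_0+L)\ge1/2$.

The configurations used in Theorem 4 satisfy this condition. Indeed, let $x\in V\cap Q$ and $y\in V$. If $\|y\|_x<1$, then $x-y\in Q\cap(V-V)$ by (S1), and $K$ would be unbounded. So $\|y\|_x\ge1$. Taking $x=x(t)$ and passing to the norm at the center of the chart gives a distance of at least $15/16$.

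*The perturbations.* Let
$$\pi(z)=\frac{\sqrt{\nu_0}}{\sqrt{\nu_0}+z\cdot e^n}\,(z\cdot e^1,\dots,z\cdot e^{n-1})$$
be the central projection from $o$. It maps $B_{1/4}$ into the ball of radius $1/3$. In Lemma 2 use $\psi=(\zeta p)\circ\pi$. Here $p$ is a polynomial on $\mathbb R^{n-1}$, and $\zeta$ is a cutoff equal to one near that ball and supported in the open ball of radius $1/2$.

Since $o\notin z_0+L$, the map $\pi$ is an injective immersion on $(z_0+L)\cap B_{1/2}$. So (8), with $p\circ\pi$ in place of $p$, still has full rank at and near every retained configuration with distinct points. The dimension count and the compactness argument are unchanged.

The resulting perturbation is constant on rays and supported in the cone generated by $W(x_j,1/2)$. We impose the derivative bounds on $B_{1/2}$. By invariance under dilations, they again give $\|\psi\circ T_j^{-1}\|_{\Phi_0}\le8\eta$. The barriers built in Lemma 4 are thus logarithmically homogeneous, and the rest of the proof applies. □

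We can now describe convergence and length. Let $\Lambda=\int_0^\infty|x'(t)|\,dt$.

**Theorem 6.** *Consider any problem (3).*

*(i) For every barrier, $\Lambda\le\sqrt\nu\,(1+\frac14\log\nu)\,D$.*

*(ii) For an oscillating barrier, $\Lambda\ge\kappa D/(3\nu)$.*

*(iii) For an oscillating barrier, the path converges if and only if the solution is unique. Its cluster points always span the affine hull of the optimal set.*

*In particular, the path has finite length for all barriers if and only if $D<\infty$.*

*Proof.* (i) Taking $u$ in the direction of $x'(t)$ in (13), and using (S2), we get
$$|x'(t)|\le\tfrac12\|c\|_t^*\operatorname{diam}S_{2\nu/t},\qquad\|c\|_t^*\le\min\{R/2,\ \sqrt\nu/t\}.$$
The substitution $\varepsilon=2\nu/t$ bounds the length over $t\ge2\nu/R$ by $\frac12\sqrt\nu D$. The length over $t\le2\nu/R$ is at most $\frac12\sqrt\nu(1+\frac12\log\nu)\operatorname{diam}K$. Now use $\operatorname{diam}K\le D$.

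(ii) Apply (15) at $t=2^k\cdot3\nu/R$, with $u$ a unit vector along a diameter of $S_{1/t}$. By (4),
$$\Lambda\ge\kappa\sum_{k\ge0}\operatorname{diam}S_{2^{-k}R/(3\nu)}\ge\frac\kappa{3\nu}\sum_{k\ge0}\operatorname{diam}S_{2^{-k}R}\ge\frac{\kappa D}{3\nu}.$$

(iii) All cluster points are optimal by (S2). By (15), for every $u$,
$$\limsup_{t\to\infty}u\cdot x(t)-\liminf_{t\to\infty}u\cdot x(t)\ge\kappa\,w_u(0).$$
A linear function that is constant on the cluster points is therefore constant on the optimal set. □

For an illustration, minimize $y$ over a planar convex body whose lower boundary near the origin is $y=\exp(-|x|^{-a})$, with $a>0$. The solution is unique, and $\operatorname{diam}S_\varepsilon$ has order $(\log1/\varepsilon)^{-1/a}$. If $a<1$, every barrier gives a path of finite length. If $a\ge1$, a generic barrier gives a convergent path of infinite length.

## 7. The exceptional objectives

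Let $K=\overline Q$ now be a convex body in $\mathbb R^n$, $n\ge2$, of diameter $d$. We let $c\ne0$ vary and write $v(c)$, $D(c)$ and $\Lambda(c)$. The function $v$ is concave. For a unit vector $u$ put
$$\delta_r(c,u)=2v(c)-v(c+ru)-v(c-ru),\qquad I(c,u)=\int_0^1\delta_r(c,u)\,\frac{dr}{r^2}.$$

**Lemma 6.** *For every $c\ne0$ and every unit vector $u$,*
$$I(c,u)\le\int_0^dw_u(\varepsilon)\,\frac{d\varepsilon}\varepsilon\le2I(c,u)+4d.$$

*Proof.* Let $x_\pm$ minimize $(c\pm ru)\cdot x$ on $K$. Comparison with a minimizer for $c$ shows that $x_\pm\in S_{rd}$. Also $v(c\pm ru)\ge v(c)\pm ru\cdot x_\pm$. Hence $\delta_r(c,u)\le r\,w_u(rd)$, which gives the first inequality.

For $x,y\in S_\varepsilon$ we have
$$v(c-ru)\le v(c)+\varepsilon-ru\cdot x,\qquad v(c+ru)\le v(c)+\varepsilon+ru\cdot y.$$
Adding these gives $r\,w_u(\varepsilon)\le\delta_r(c,u)+2\varepsilon$. The substitution $\varepsilon=r^2d$ yields the second inequality. □

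The distribution $m=-\Delta v$ is a positive measure, homogeneous of degree $-1$. In polar coordinates it has the form
$$m=\lambda^{n-2}d\lambda\otimes\sigma_K,$$
with $\sigma_K$ a finite measure on the unit sphere. Up to normalization, $\sigma_K$ is the first area measure of $-K$ [21]. Its potential is
$$U_K(c)=\int k_n(|c-e|)\,d\sigma_K(e),\qquad k_2(\rho)=\log\frac2\rho,\quad k_n(\rho)=\rho^{2-n}\ \ (n\ge3).$$

A set is *polar* if it has outer Newtonian capacity zero, or outer logarithmic capacity zero when $n=2$. The potential of a finite measure with compact support is infinite only on a polar set. Polar sets have Hausdorff dimension at most $n-2$ [2].

**Lemma 7.** *For a unit vector $c$, $D(c)<\infty$ if and only if $U_K(c)<\infty$.*

*Proof.* The mean width of a convex set is comparable to its diameter, with constants depending on $n$. By Lemma 6, $D(c)$ is therefore finite exactly when the average of $I(c,u)$ over unit vectors $u$ is finite.

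Let $s_n$ be the area of the unit sphere. By the formula for the spherical means of a superharmonic function, the average of $\delta_r(c,u)$ is
$$\frac2{s_n}\int_0^rm(c+B_\rho)\,\rho^{1-n}\,d\rho.$$
By Tonelli's theorem, the average of $I(c,u)$ is
$$\frac2{s_n}\int_0^1m(c+B_\rho)\,\rho^{-n}(1-\rho)\,d\rho.\tag{17}$$

Let $\rho\le1/2$ and write points as $\lambda e$ with $\lambda>0$ and $|e|=1$. The ball $c+B_\rho$ contains those with $|\lambda-1|\le\rho/2$ and $|e-c|\le\rho/2$. All of its points satisfy $|\lambda-1|\le\rho$ and $|e-c|\le2\rho$. Thus $m(c+B_\rho)/\rho$ lies between constant multiples of $\sigma_K(c+B_{\rho/2})$ and $\sigma_K(c+B_{2\rho})$.

So (17) is finite exactly when $\int_0^1\sigma_K(c+B_\rho)\rho^{1-n}d\rho$ is finite. By Tonelli's theorem again, this means $U_K(c)<\infty$. □

For a barrier $\Phi$, let $\mathcal E(\Phi)$ be the set of unit vectors $c$ with $\Lambda(c)=\infty$.

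**Theorem 7.** *(i) For every barrier $\Phi$ on the interior of a convex body $K\subset\mathbb R^n$, $n\ge2$, the set $\mathcal E(\Phi)$ is a polar $G_\delta$ set contained in $\{U_K=\infty\}$. If $\Phi$ is oscillating, the two sets are equal.*

*(ii) A subset of the unit circle equals $\mathcal E(\Phi)$ for some barrier on some planar convex body if and only if it is a polar $G_\delta$ set.*

*Proof.* The length over $0\le t\le T$ is continuous in $c$. So $\Lambda$ is lower semicontinuous and $\mathcal E(\Phi)$ is a $G_\delta$ set. The rest of (i) follows from Theorem 6 and Lemma 7.

For (ii), let $E$ be a polar $G_\delta$ subset of the circle. By Choquet's theorem [7, 14], there is a finite measure $\sigma_0$ carried by $E$ whose logarithmic potential is infinite exactly on $E$. Put $b=\int e\,d\sigma_0(e)$, take $A>|b|/\pi$, and set
$$d\sigma=d\sigma_0+(A-b\cdot e/\pi)\,de,$$
where $de$ is arc length. The added term has a bounded potential. The measure $\sigma$ has full support and barycenter zero.

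In the plane the first area measure is the surface area measure. By Minkowski's existence theorem [21], every finite measure with these two properties is $\sigma_K$ for some convex body $K$. Theorem 4 provides an oscillating barrier on its interior, and then $\mathcal E(\Phi)=E$ by (i). □

*Additional notes*

The dimension bound $n-2$ is attained. For an oscillating barrier on a polytope, $\mathcal E(\Phi)$ contains every direction that is minimized along an edge.

For $n\ge3$, some polar sets are not contained in any $\mathcal E(\Phi)$. By Lemma 6, the set $\{D=\infty\}$ is the union of the $n$ sets $E_i=\{c:I(c,e^i)=\infty\}$. Let $\tau$ be minus the second derivative of $s\mapsto v(c+se^i)$, which is a finite measure. Then
$$I(c,e^i)=\int_{|s|\le1}\Big(\log\frac1{|s|}-1+|s|\Big)\,d\tau(s).$$
So $E_i$ meets each line parallel to $e^i$ in a set of logarithmic capacity zero.

Now take a self-similar Cantor set $T\subset[1,2]$ with dimension in $(0,1/n)$. Its natural measure gives no mass to sets of logarithmic capacity zero. By Fubini's theorem, $D$ is finite at almost every point of $T^n$. Yet the directions of the points of $T^n$ form a set of dimension less than one, which is polar when $n\ge3$.

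## 8. Complexity results

Starting near $x(0)$, a short-step method reaches accuracy $\varepsilon\le R/2$ in $O(\sqrt\nu\log(\nu R/\varepsilon))$ Newton steps, whatever the barrier [18, 19]. By Theorems 4 and 6, the coexistence of this bound with a zig-zag of infinite length, anticipated in [11], is the generic situation whenever the solution is not unique.

The oscillations do have a cost for methods that follow the path closely. This holds even for a linear program with a unique solution.

**Corollary 1.** *Let the barrier be oscillating, let $\dim K\ge2$, and let $\beta<\min\{1/2,\ \kappa/(2\nu)\}$ and $T\ge3\nu/R$. Suppose that $\tilde x:[0,T]\to V$ satisfies $\|\tilde x(t)-x(t)\|_{x(t)}\le\beta$ for all $t$, and that $c\cdot\tilde x(T)-v\le\varepsilon$. If $[0,T]$ is covered by $k$ closed intervals on each of which $\tilde x$ stays in a line, then*
$$k\ge\log_2\frac R{24\nu\varepsilon}.$$

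*Proof.* Suppose that $\tilde x$ stays in a line on $[t,2t]$, where $t\ge3\nu/R$. Choose a linear function $u$ that is constant on this line but not on $K$. Then $w_u(1/t)>0$. By (13) and (4), for $s\in[t,2t]$,
$$|u\cdot(\tilde x(s)-x(s))|\le\beta\|u\|_s^*\le\beta\nu\,w_u(1/t).$$
Hence $|u\cdot(x(s)-x(t))|\le2\beta\nu\,w_u(1/t)$, which contradicts (15). It follows that $k\ge\log_2(TR/(3\nu))$. Finally, (14) gives $\varepsilon\ge(1-\beta)\|c\|_T^*>1/(8T)$. □

For a generic barrier and a sufficiently narrow neighborhood, the order $\log(1/\varepsilon)$ of the standard bound is thus attained on every problem (3) of dimension at least two. The constant $\kappa$ comes from a compactness argument, and we have no explicit estimate for it.
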